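\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\diff}{\mathtt{diff}}
\newcommand{\AXD}{\mathcal{AX}_{\diff}}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\ul}{\underline}
\newcommand{\Ar}{\mathrm{Ar}}
\newcommand{\Ix}{\mathrm{Ix}}
\newcommand{\El}{\mathrm{El}}
\newcommand{\Init}{\mathit{Init}}
\newcommand{\Acc}{\mathit{Acc}}
\newcommand{\Rej}{\mathit{Rej}}

\title{Write-Bounded Uniform Interpolation\\ for a Theory of Arrays, and Its Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bruttomesso, Ghilardi and Ranise proved that every inconsistent pair $A,B$ of quantifier-free formulae in the theory of arrays with $\diff$ has a quantifier-free interpolant. We show that, once the shared symbols are fixed, the interpolant needs to depend on $B$ only through its number of writes. From $A$ and $m$ one can compute a single formula that is an interpolant against all such $B$ with at most $m$ writes, whatever their size. This holds in the presence of free function symbols too.

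We then study when the bound $m$ can be dropped, that is, when $A$ has a uniform interpolant.
\begin{enumerate}[(1)]
\item If $A$ contains neither $\diff$ nor free function symbols, the question is decidable and $\Pi^p_2$-complete. If such an $A$ has size $n$ and has a uniform interpolant, we compute one with $2^{O(n\log n)}$ distinct $\diff$-terms. This bound is optimal up to the constant in the exponent.
\item If $A$ may contain $\diff$, the question is undecidable.
\item No conservative extension of the extensional theory of arrays has both uniform quantifier-free interpolation and a decidable quantifier-free satisfiability problem.
\end{enumerate}
\end{abstract}

\section{Introduction}

An interpolant for an inconsistent pair of formulae $A,B$ is a consequence of $A$ that contradicts $B$ and is written with their common symbols~\cite{Craig}. Model checkers use interpolants to approximate sets of states, and for this purpose they prefer them to be quantifier-free. The extensional theory of arrays does not always provide such interpolants~\cite{KMZ}. Bruttomesso, Ghilardi and Ranise~\cite{BGR} repaired this by naming a witness of extensionality. Their theory $\AXD$ has sorts of arrays, indexes and elements, and its axioms are the universal closures of
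\begin{align}
& rd(wr(a,i,e),i)=e, \label{ax1}\\
& i\neq j\to rd(wr(a,i,e),j)=rd(a,j), \label{ax2}\\
& a\neq b\to rd(a,\diff(a,b))\neq rd(b,\diff(a,b)). \label{ax3}
\end{align}
Their main theorem is that $\AXD$ has quantifier-free interpolation.

The algorithm of~\cite{BGR}, like the later ones in~\cite{TW,HS}, works on both $A$ and $B$. It would be better to summarize $A$ once, before $B$ is known. A formula that serves as an interpolant against every $B$ inconsistent with $A$ is called a \emph{uniform interpolant}, or cover, of $A$~\cite{GM,CGGMR}. For arrays it need not exist. Take
\begin{equation}\label{eq:A0}
A_0\;\equiv\; rd(a,i)\neq rd(b,i)\wedge rd(a,i)=e,
\end{equation}
where $a,b,e$ are shared and $i$ is not. With $m$ writes, a formula $B$ can list $m$ indexes outside which $a$ and $b$ agree, and it can deny that $a$ stores $e$ at any of them. An interpolant must then inspect $m$ indexes (Proposition~\ref{prop:lower1}). We shall see that the number of writes is the only feature of $B$ on which an interpolant ever needs to depend.

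\subsection{Contributions}

Our first contribution strengthens the main theorem of~\cite{BGR}. Given a quantifier-free formula $A$, a choice of its shared symbols and a number $m$, we compute in time exponential in a polynomial of $m$ and the size of $A$ a formula $U_m$ with the following property: it is an interpolant against \emph{every} quantifier-free $B$ that is inconsistent with $A$, avoids the non-shared symbols of $A$, and has at most $m$ writes (Theorem~\ref{thm:main}). There is no bound on the number of variables, reads or $\diff$-terms of $B$. Both formulae may contain free function symbols. The proof does not use any earlier interpolation theorem.

The second contribution concerns formulae $A$ built from $rd$ and $wr$ alone, which we call \emph{plain}; $B$ is still arbitrary. We give an explicit number $m^*$ such that, if $A$ has a uniform interpolant at all, then $U_{m^*}$ is one. Deciding whether this is the case is $\Pi^p_2$-complete (Theorem~\ref{thm:decide}). For $A$ of size $n$, the formula $U_{m^*}$ has $2^{O(n\log n)}$ distinct $\diff$-terms, and $2^{\Omega(n\log n)}$ are sometimes necessary (Proposition~\ref{prop:lower2}).

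Finally, we prove that two natural further improvements are impossible. The existence of a uniform interpolant becomes undecidable when $\diff$ is allowed in $A$ (Theorem~\ref{thm:undec}). Moreover, the method of enlarging the signature, by which interpolation was obtained in~\cite{BGR}, cannot give uniform interpolation without making quantifier-free satisfiability undecidable (Theorem~\ref{thm:noext}).

\subsection{Plan of the paper}

Section~\ref{sec:prelim} fixes the notation and gives two tools for building models. Section~\ref{sec:bounded} constructs $U_m$. Section~\ref{sec:decide} treats uniform interpolants of plain formulae, and Section~\ref{sec:undec} contains the undecidability results. Section~\ref{sec:related} compares our results with earlier work and records the origin of the techniques.

\section{Formal preliminaries}\label{sec:prelim}

\subsection{Formulae and interpolants}

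Unless we say otherwise, formulae are quantifier-free, and satisfiability and entailment ($\vdash$) are taken modulo $\AXD$. Formulae may contain $\top$, $\bot$ and free function symbols over the three sorts. A formula is \emph{plain} if it contains neither $\diff$ nor free function symbols. Formulae are represented as directed acyclic graphs, and their \emph{size} is the number of nodes and edges. Equal subterms are always counted once. We write $w(A)$ for the number of subterms of $A$ with head $wr$, which we call \emph{writes}. The symbol $\equiv$ denotes syntactic identity.

Underlined letters are lists. The term $wr(a,\ul i,\ul e)$ is the result of writing the entries of $\ul e$ at the entries of $\ul i$, one after the other. We put
\[
a\approx_{\ul i}b\;\equiv\; b=wr(a,\ul i,rd(b,\ul i)).
\]
This atom says that $a$ and $b$ agree outside $\ul i$.

We assume that the variables and free function symbols occurring in $A$ are divided into \emph{shared} and \emph{local} ones. A term or formula is \emph{shared} if it is built from shared symbols, $rd$, $wr$ and $\diff$. A formula is \emph{admissible} if it contains no local symbol; it may contain symbols that do not occur in $A$.

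\begin{definition}\label{def:ui}
A shared formula $\theta$ is an \emph{$m$-uniform interpolant} of $A$ if
\begin{enumerate}[(i)]
\item $A\vdash\theta$, and
\item for every admissible $B$ with $w(B)\le m$, if $A\wedge B$ is unsatisfiable then so is $\theta\wedge B$.
\end{enumerate}
It is a \emph{uniform interpolant} of $A$ if it is $m$-uniform for all $m$.
\end{definition}

\subsection{Valuations}

Our models come with an assignment to the variables, and $t^{\cM}$ is the value of the term $t$ in $\cM$. A model is \emph{standard} if its arrays are all the functions from indexes to elements, $rd$ is application and $wr$ is update.

Let $\cT$ be a finite set of terms closed under subterms, and let $I,E$ be non-empty sets. A \emph{valuation} of $\cT$ over $(I,E)$ is a map $v$ that sends index terms into $I$, element terms into $E$ and array terms to functions $I\to E$, and that satisfies the following conditions on the terms of $\cT$.
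\begin{enumerate}[(V1)]
\item $v(rd(t,i))=v(t)(v(i))$, and $v(wr(t,i,e))$ is $v(t)$ updated at $v(i)$ with $v(e)$.
\item If $\diff(t,u)\in\cT$ and $v(t)\neq v(u)$, then $v(t)$ and $v(u)$ differ at $v(\diff(t,u))$.
\item If $f$ is $\diff$ or a free function symbol, $f(\ul t),f(\ul u)\in\cT$ and $v(\ul t)=v(\ul u)$, then $v(f(\ul t))=v(f(\ul u))$.
\end{enumerate}
The set $E$ can always be enlarged. The next lemma collects standard facts.

\begin{lemma}\label{lem:val}
Every valuation is the evaluation of $\cT$ in some standard model over $(I,E)$. Every satisfiable formula is true under a valuation of its subterms over sets of polynomial size. In particular, satisfiability is in NP.
\end{lemma}
\begin{proof}
By (V3) we can interpret $\diff$ and the free symbols as $v$ prescribes. By (V2) we can complete the interpretation of $\diff$ so that~\eqref{ax3} holds. Induction on terms gives the first claim.

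In an arbitrary model, replace each array $a$ by the function $i\mapsto rd(a,i)$. This replacement is injective by~\eqref{ax3}, so evaluation yields a valuation with the same equalities. Keep only the values of the index terms and, for each pair of array terms with different values, one index at which they differ. (If this keeps nothing, keep any one index.) Restricting the arrays to these indexes preserves (V1)--(V3) and the truth value of every equation. Only polynomially many elements remain in use.
\end{proof}

The following lemma says that a formula with few writes does not notice new indexes, provided that arrays which are close to each other are extended in the same way.

\begin{lemma}[Extension]\label{lem:ext}
Let $v$ be a valuation of $\cT$ over $(I,E)$, where $\cT$ contains at most $r$ writes. Let $I\subseteq I'$, $E\subseteq E'$ and $e\in E'$. Let $H$ be a set of functions $I'\to E'$ such that any two members of $H$ that differ on at most $r$ indexes of $I$ agree outside $I$. Then there is a valuation $v'$ of $\cT$ over $(I',E')$ such that:
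\begin{enumerate}[(a)]
\item $v'$ coincides with $v$ on index and element terms, and makes the same equations true;
\item for each array term $t$, the function $v'(t)$ extends $v(t)$, and outside $I$ it either agrees with a member of $H$ or is constantly $e$;
\item if $h\in H$ extends $v(t)$, then $v'(t)=h$.
\end{enumerate}
\end{lemma}
\begin{proof}
Form the graph whose vertices are the values of the array terms, with an edge between $v(t)$ and $v(wr(t,i,d))$ for each write in $\cT$. There are at most $r$ edges, and the endpoints of an edge differ on at most one index. So vertices in the same connected component differ on at most $r$ indexes.

If a component contains the restriction to $I$ of some $h\in H$, extend all its vertices outside $I$ by the values of $h$. By hypothesis the result does not depend on the choice of $h$. Extend the vertices of the other components by the constant $e$. This gives (b) and (c). Each vertex receives one extension, and different vertices receive different ones, so (a), (V2) and (V3) hold. Condition (V1) holds because reads and writes take place in $I$ and the endpoints of an edge are extended in the same way.
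\end{proof}

\subsection{Iterated $\diff$}

Following~\cite{TW,HS}, we enumerate the differences between two array terms $a,b$ by repairing them one at a time. Put $\rho_0(a,b)\equiv a$ and, for $h\geq1$,
\[
\delta_h(a,b)\equiv\diff(\rho_{h-1}(a,b),b),\qquad
\rho_h(a,b)\equiv wr\bigl(\rho_{h-1}(a,b),\delta_h(a,b),rd(b,\delta_h(a,b))\bigr).
\]
By~\eqref{ax3}, each step removes exactly one difference as long as one is left. Hence $\rho_r(a,b)=b$ holds iff $a$ and $b$ differ on at most $r$ indexes. In that case all these indexes are among $\delta_1(a,b),\dots,\delta_r(a,b)$.

\section{Write-Bounded Uniform Interpolation for Arrays with $\diff$}\label{sec:bounded}

Fix a formula $A$ of size $n$ and a number $m$, and let $r=\max(m,w(A))$. We shall describe each model of $A$ by a short conjunction of shared literals. The description will be precise enough for the model to be combined with any model of an admissible $B$ with $w(B)\le m$ that fits the same description.

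\subsection{Supports and their diagrams}

For a finite set $X$ of shared terms we define three sets of terms.
\begin{itemize}
\item $\Ar(X)$ consists of the array terms in $X$.
\item $\Ix(X)$ consists of the index terms in $X$ and the terms $\delta_h(a,b)$, where $1\le h\le r$ and $a,b\in\Ar(X)$, with $a$ before $b$ in a fixed linear order of all terms.
\item $\El(X)$ consists of the element terms in $X$ and the terms $rd(a,i)$ with $a\in\Ar(X)$ and $i\in\Ix(X)$.
\end{itemize}
An \emph{$X$-name} is a member of $\Ix(X)\cup\El(X)$, or a term $wr(a,\ul i,\ul e)$ in which $a\in\Ar(X)$, $\ul i$ is a possibly empty list without repetitions from $\Ix(X)$, and $\ul e$ is a list from $\El(X)$. Names remain names when $X$ grows.

\begin{definition}
A \emph{support} is a set obtained from the set of shared variables by performing the following step at most $n$ times: add to the current set $X$ a term $f(\ul u)$, where $f$ is $\diff$ or a shared free function symbol and $\ul u$ is a list of $X$-names.

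A support $X$ is \emph{closed} in a model $\cM$ if the following holds for every subterm $f(\ul t)$ of $A$ in which $f$ is $\diff$ or a shared free function symbol: if each entry of $\ul t^{\cM}$ is the value of an $X$-name, then $X$ contains a term $f(\ul u)$ with $\ul u^{\cM}=\ul t^{\cM}$.
\end{definition}

\begin{lemma}\label{lem:closed}
In every model some support is closed.
\end{lemma}
\begin{proof}
Start from the shared variables. While some subterm $f(\ul t)$ of $A$ violates the condition, choose names $\ul u$ for the values of its arguments and add $f(\ul u)$. That subterm never violates the condition again, so the process stops within $n$ steps.
\end{proof}

For $a,b\in\Ar(X)$ we write $a\approx b$ for $a\approx_{\ul i}b$, where $\ul i$ lists $\Ix(X)$. Because $\Ix(X)$ contains the iterated $\diff$-terms, the following holds in every model:
\begin{equation}\label{eq:near}
\text{if $a,b\in\Ar(X)$ differ on at most $r$ indexes, then $a\approx b$.}
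\end{equation}
The \emph{$X$-atoms} are the equations between members of $\Ix(X)$, the equations between members of $\El(X)$, and the atoms $a\approx b$. An \emph{$X$-diagram} is a conjunction that contains, for each $X$-atom, either the atom or its negation.

\subsection{Combining two models}

\begin{proposition}\label{prop:glue}
Let $X$ be a support, $\Delta$ an $X$-diagram and $B$ an admissible formula with $w(B)\le r$. Suppose that $A\wedge\Delta$ has a standard model $\cM$ in which $X$ is closed, and that $B\wedge\Delta$ has a standard model $\cN$. Then $A\wedge B$ is satisfiable.
\end{proposition}
\begin{proof}
Let $I_\cM,E_\cM$ and $I_\cN,E_\cN$ be the indexes and elements of the two models. Both satisfy $\Delta$. After renaming the indexes and elements of $\cM$ we may therefore assume that:
\begin{itemize}
\item each term of $\Ix(X)\cup\El(X)$ has the same value in $\cM$ and in $\cN$;
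\item $S=I_\cM\cap I_\cN$ is the set of values of $\Ix(X)$;
\item $E_\cM\cap E_\cN$ is the set of values of $\El(X)$.
\end{itemize}
The relation $\approx$ means agreement outside $S$, and it is the same equivalence relation on $\Ar(X)$ in both models. For every $X$-name $u$ of array sort, $u^\cM$ and $u^\cN$ agree on $S$.

Let $I=I_\cM\cup I_\cN\cup\{*\}$, where $*$ is new. Let $E$ be $E_\cM\cup E_\cN$ together with pairwise distinct new elements: $e_A$, $e_B$, and one element $[a]$ for each class of $\approx$. For $a\in\Ar(X)$ define $\hat a:I\to E$ by
\[
\hat a=a^\cM\cup a^\cN\cup\{(*,[a])\},
\]
and let $H$ be the set of these functions. If $a\approx b$, then $\hat a$ and $\hat b$ agree outside $S$. Together with~\eqref{eq:near}, this shows that $H$ satisfies the hypothesis of Lemma~\ref{lem:ext} for $I_\cM$ and also for $I_\cN$. We apply the lemma to the subterms of $A$ evaluated in $\cM$, with constant $e_A$, and to the subterms of $B$ evaluated in $\cN$, with constant $e_B$. We obtain valuations $v_A$ and $v_B$ over $(I,E)$ that make $A$ and $B$ true, respectively. By parts (a) and (c) of the lemma they agree on the common variables.

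\medskip\noindent
\textbf{Claim.} \emph{If $v_A(t)=v_B(t')$, then $t^\cM$ is the value in $\cM$ of an $X$-name. Moreover, every $X$-name $u$ with $u^\cM=t^\cM$ satisfies $u^\cN=t'^{\,\cN}$.}

\medskip
For indexes and elements this is immediate, since the common value lies in $S$ or in $E_\cM\cap E_\cN$. Suppose that the common value is an array $g$. Outside $I_\cM$, the function $g$ is constantly $e_A$ or agrees with some $\hat a$. Outside $I_\cN$, it is constantly $e_B$ or agrees with some $\hat b$. Comparing the two descriptions at $*$, we see that the second alternative holds both times and that $a\approx b$. Hence $g$ agrees with $\hat a$ everywhere outside $S$. On $S$ its values lie in $E_\cM\cap E_\cN$. So its restriction $t^\cM$ is the value of a name of the form $wr(a,\ul i,\ul e)$.

Now let $u\equiv wr(c,\ul j,\ul d)$ be any name with $u^\cM=t^\cM$. Then $c^\cM$ agrees with $a^\cM$ outside $S$, so $c\approx a$. On $I_\cN\setminus S$ the function $u^\cN$ therefore agrees with $a^\cN$, and so with $g$. On $S$ it agrees with $u^\cM$, and so again with $g$. Thus $u^\cN=t'^{\,\cN}$, and the Claim is proved.

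\medskip
We can now check (V3) across the two valuations. Let $f$ be $\diff$ or a free function symbol, let $f(\ul t)$ occur in $A$ and $f(\ul t')$ in $B$, and suppose that $v_A(\ul t)=v_B(\ul t')$. The symbol $f$ is not local, because $B$ is admissible. By the Claim and closedness, $X$ contains a term $z\equiv f(\ul u)$ with $\ul u^\cM=\ul t^\cM$. The entries of $\ul u$ are $X$-names, so the Claim gives $\ul u^\cN=\ul t'^{\,\cN}$. Hence $f(\ul t)^\cM=z^\cM$ and $f(\ul t')^\cN=z^\cN$. If $z$ is an index or element term, these two values are equal. If $z$ is an array term, both are extended to $\hat z$, by Lemma~\ref{lem:ext}(c). In either case $v_A(f(\ul t))=v_B(f(\ul t'))$.

By induction on terms, using this fact and (V1), the valuations $v_A$ and $v_B$ agree on the common subterms of $A$ and $B$. Their union is therefore a valuation, and it makes $A\wedge B$ true.
\end{proof}

\subsection{The interpolation algorithm}

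Let $U_m$ be the disjunction of all the $X$-diagrams $\Delta$ such that $X$ is a support and $A\wedge\Delta$ has a model in which $X$ is closed. If $A$ is plain, the set of shared variables is closed in every model, and we use this support only.

\begin{theorem}\label{thm:main}
Let $A$ be a quantifier-free formula of $\AXD$ of size $n$, possibly with free function symbols, and let $m\ge0$. Then $U_m$ is an $m$-uniform interpolant of $A$. It is a disjunction of conjunctions of literals, each of size $(n+m)^{O(1)}$, and it can be computed in time $2^{(n+m)^{O(1)}}$. If $A$ is plain and has $k$ shared array variables, then $U_m$ has at most $k^2\max(m,w(A))$ subterms with head $\diff$.
\end{theorem}
\begin{proof}
A support $X$ has at most $2n$ members, so $\Ix(X)$ and $\El(X)$ have polynomially many members. Each step in the construction of $X$ chooses a function symbol and at most $n$ names, and each name is given by polynomially many members of $\Ar(X)\cup\Ix(X)\cup\El(X)$. Hence diagrams have polynomial size as graphs, and all pairs $(X,\Delta)$ can be enumerated in time $2^{(n+m)^{O(1)}}$.

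Closedness of $X$ is expressed by a formula $C_X$ of polynomial size. The only point to check is that an array term $t$ has the value of an $X$-name iff
\[
\bigvee_{a\in\Ar(X)}a\approx_{\ul i}t\quad\wedge\quad\bigwedge_{i\in\Ix(X)}\ \bigvee_{e\in\El(X)}rd(t,i)=e,
\]
where $\ul i$ lists $\Ix(X)$. So the disjuncts of $U_m$ are found by testing $A\wedge\Delta\wedge C_X$ for satisfiability, and Lemma~\ref{lem:val} gives the time bound. By the same lemma, a model of this formula can be taken to be standard.

The formula $U_m$ is shared, and $A\vdash U_m$ by Lemma~\ref{lem:closed}. If $B$ is admissible, $w(B)\le m$ and $U_m\wedge B$ is satisfiable, then $A\wedge B$ is satisfiable by Proposition~\ref{prop:glue}. When $A$ is plain, the only $\diff$-terms in $U_m$ are the $\delta_h(a,b)$ with $h\le r$ and $a,b$ shared variables.
\end{proof}

Given an inconsistent pair $A,B$, declare their common symbols to be the shared ones and take $m=w(B)$. Then $U_m$ is an interpolant for the pair. Thus Theorem~\ref{thm:main} contains the interpolation theorem of~\cite{BGR}, as well as its extension to free function symbols~\cite{BGR14}.

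\subsection{An example}

For the formula $A_0$ in~\eqref{eq:A0}, the interpolant $U_m$ is equivalent to
\[
\rho_m(a,b)\neq b\ \vee\ \bigvee_{h=1}^m\bigl(rd(a,\delta_h)\neq rd(b,\delta_h)\wedge rd(a,\delta_h)=e\bigr),
\]
where $\delta_h\equiv\delta_h(a,b)$. Indeed, if a diagram contains $a\approx b$, then $i$ has to be one of the $\delta_h$. If a satisfiable diagram contains the negation of $a\approx b$, we can add to any of its standard models an index at which $a$ stores $e$ and $b$ does not, and keep the diagram true.

This formula has $m$ subterms with head $\diff$. To see that none can be spared, we use a lemma that will be needed twice more.

\begin{lemma}\label{lem:blind}
Let $\theta$ be a formula without free function symbols whose variables are among $\ul x$, and let $\cM$ be a standard model. Let $J$ be the set of values of the index variables in $\ul x$ and of the $\diff$-subterms of $\theta$. Change the entries of the array variables in $\ul x$ at one index $i_0\notin J$. Suppose that any two distinct array variables in $\ul x$ differ somewhere outside $J$, both before and after the change. Then $\diff$ can be reinterpreted so that $\theta$ keeps its truth value.
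\end{lemma}
\begin{proof}
Each array subterm of $\theta$ is obtained from a variable, its \emph{base}, by writes at indexes in $J$. Change its value at $i_0$ in the same way as that of its base, and keep the values of index and element terms. This preserves (V1). Two array subterms with different bases are different before and after the change. Two with the same base are equal iff they agree on $J$. So no equation changes its truth value, and (V2) and (V3) are preserved. Now apply Lemma~\ref{lem:val}.
\end{proof}

\begin{proposition}\label{prop:lower1}
Every $m$-uniform interpolant of $A_0$ has at least $m$ subterms with head $\diff$. In particular, $A_0$ has no uniform interpolant.
\end{proposition}
\begin{proof}
Let $\theta$ be $m$-uniform, with $m\ge1$. The formula
\[
B\;\equiv\; a=wr(\cdots wr(b,j_1,d)\cdots,j_m,d)\wedge d\neq e
\]
is inconsistent with $A_0$. It holds in a standard model with $m$ indexes in which $a$ is constantly $d$, $b$ is constantly $d'$, and $d,d',e$ are distinct. So $\theta$ is false in this model. If $\theta$ has fewer than $m$ subterms with head $\diff$, there is an index $i_0\notin J$. Store $e$ in $a$ at $i_0$. By Lemma~\ref{lem:blind} we can keep $\theta$ false, while $A_0$ becomes true for $i=i_0$. This contradicts $A_0\vdash\theta$.
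\end{proof}

\section{Uniform Interpolants of Plain Formulae}\label{sec:decide}

In this section $A$ is plain, has size $n$ and has $k$ shared array variables, and $w=w(A)$. We put
\[
s=2n+k^2(w+1),\qquad p=n+(k+1)s+1,\qquad m^*=k^k\,(2k+1)!\;p^{2k+1},
\]
with $0^0=1$. Since $k,w\le n$, we have $p>\max(k,w)$ and $m^*=2^{O(n\log n)}$.

\subsection{Tables}

A \emph{table} $\tau$ consists of a finite non-empty set of indexes, called \emph{rows}, and of values for the shared variables: rows for the index variables, natural numbers for the element variables, and functions from rows to natural numbers for the array variables. The numbers $a(i)$, for $a$ a shared array variable, \emph{occur in} the row $i$. A number occurs in $\tau$ if it occurs in a row or is the value of a shared element variable. A \emph{subtable} is the restriction of $\tau$ to a non-empty set of rows that contains the values of the shared index variables. Two tables are \emph{isomorphic} if they differ by a renaming of the rows and a permutation of the natural numbers.

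Let $Q$ be an equivalence relation on the shared array variables. A row $i$ is \emph{$Q$-constant} if $a(i)=b(i)$ for all $(a,b)\in Q$.

\begin{definition}
A table is \emph{$Q$-solvable} if, after finitely many $Q$-constant rows have been added to it, $A$ can be made true by a choice of values for the local variables. Here arrays range over all functions from the rows to the natural numbers. When $Q$ relates all pairs, we say \emph{constant} and \emph{solvable}.
\end{definition}

These notions are invariant under isomorphism. A table $\tau$ is described by an admissible plain formula $B_\tau$, which has a new variable for each row and for each number occurring in $\tau$. It says that the row variables $\ul z$ are distinct and that the number variables are distinct. It records the values of the shared index and element variables and all the entries $a(i)$. Finally, it asserts $a\approx_{\ul z}b$ for all shared array variables $a,b$.

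Every standard model built on $\tau$ satisfies $B_\tau$ for the intended values of the new variables. Conversely, the table of a finite standard model of $B_\tau$ is isomorphic to $\tau$ with some constant rows added. By Lemma~\ref{lem:val}, therefore, $A\wedge B_\tau$ is unsatisfiable whenever $\tau$ is not solvable. This proves the following.

\begin{lemma}\label{lem:false}
If $\theta$ is a uniform interpolant of $A$ and $\tau$ is not solvable, then $\theta$ is false in $\tau$ under every interpretation of $\diff$.
\end{lemma}

A subtable $\sigma$ of $\tau$ is \emph{faithful} if any two shared arrays that differ on at most $w$ rows of $\sigma$ agree on all the rows of $\tau$ outside $\sigma$. A subtable containing a faithful one is itself faithful.

\begin{lemma}\label{lem:tables}
Let $\tau$ be a table.
\begin{enumerate}[(a)]
\item $\tau$ has a faithful subtable with at most $s-n$ rows.
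\item If a faithful subtable of $\tau$ is $Q$-solvable, then so is $\tau$.
\item If $\tau$ is $Q$-solvable, there is a set $W$ of at most $n$ rows such that every subtable containing $W$ is $Q$-solvable.
\item Deciding, given $A$, $\tau$ and $Q$, whether $\tau$ is $Q$-solvable is in NP.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Keep the values of the shared index variables, or one arbitrary row if there are none. For each pair of shared arrays, keep all the rows on which they differ if there are at most $w$ of them, and keep $w+1$ such rows otherwise.

(b) Let $\sigma$ be the subtable. Take a valuation that makes $A$ true on $\sigma$ with some $Q$-constant rows added; we may assume that these are not rows of $\tau$. Extend it to the remaining rows of $\tau$ by Lemma~\ref{lem:ext}, with $r=w$ and with $H$ the set of shared arrays, extended as $\tau$ prescribes. Faithfulness gives the hypothesis of the lemma.

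(c), (d) Take a valuation that makes $A$ true on $\tau$ with some $Q$-constant rows added. Mark the values of the index variables of $A$, which are its only index terms. For each false equation between arrays in $A$, mark one row on which the two sides differ. At most $n$ rows are marked. Restricting all arrays to a non-empty set of rows that contains the marked ones changes the truth value of no atom of $A$. For (c), let $W$ be the set of marked rows of $\tau$. For (d), note that only the marked added rows are needed, so that a solution of polynomial size can be guessed.
\end{proof}

\subsection{Sunflowers and obstructions}

A \emph{sunflower} is a set $P$ of $p$ rows for which there is a set $K$ of shared array variables such that:
\begin{enumerate}[(S1)]
\item all rows of $P$ have the same equality pattern: for $i,j\in P$ and shared arrays $a,b$, we have $a(i)=b(i)$ iff $a(j)=b(j)$;
\item each $a\in K$ is constant on $P$;
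\item for $a\notin K$ and $i\in P$, the number $a(i)$ occurs in no other row of $P$.
\end{enumerate}
The numbers in (S3) are the \emph{private values} of the row $i$. The sunflower \emph{separates} $a$ and $b$ if they differ on its rows.

We use the theorem of Erd\H os and Rado~\cite{ER}: among more than $c!\,(p-1)^c$ distinct sets of cardinality $c$, there are $p$ sets whose pairwise intersections are all equal.

\begin{lemma}\label{lem:sun}
If two shared arrays differ on more than $m^*$ rows of a table, then some sunflower separates them.
\end{lemma}
\begin{proof}
There are at most $k^k$ equality patterns, so more than $(2k+1)!\,p^{2k+1}$ of these rows have the same pattern. To each such row $i$ associate the disjoint union of $\{i\}$, the set of numbers $a(i)$, and the set of pairs $(a,a(i))$, where $a$ ranges over the shared array variables. These sets are distinct and have the same cardinality, which is at most $2k+1$. So there is a set $P$ of $p$ rows whose associated sets intersect pairwise in one and the same set $Z$.

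Let $K$ be the set of those $a$ that are constant on $P$. Then (S1) and (S2) hold. For (S3), suppose that $e=a(i)$ occurs in a second row of $P$. Then $e\in Z$, so $e$ occurs in every row of $P$. Since $p>k$, some shared array $b$ takes the value $e$ on two rows of $P$. Thus $(b,e)\in Z$, and $b$ is constantly $e$ on $P$. As $a(i)=b(i)$, condition (S1) shows that $a$ is constantly $e$ on $P$ too. So $a\in K$.
\end{proof}

\begin{definition}
An \emph{obstruction} for $A$ is a pair $(\tau,Q)$ such that $\tau$ is $Q$-solvable but not solvable, and every pair of shared array variables not related by $Q$ is separated by a sunflower of $\tau$.
\end{definition}

\begin{lemma}\label{lem:get}
If $U_{m^*}$ is not a uniform interpolant of $A$, then $A$ has an obstruction with at most $s+k^2p$ rows.
\end{lemma}
\begin{proof}
There are an admissible $B$ and a disjunct $\Delta$ of $U_{m^*}$ such that $A\wedge B$ is unsatisfiable and $B\wedge\Delta$ is satisfiable. Take finite standard models $\cM$ of $A\wedge\Delta$ and $\cN$ of $B\wedge\Delta$, with natural numbers as elements. Let $\tau$ be the table of $\cN$, and let $Q$ be the relation $\approx$ specified by $\Delta$.

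The table $\tau$ is not solvable. Otherwise $A$ could be made true after adding constant rows. All shared arrays agree on these rows, so Lemma~\ref{lem:ext} would extend the valuation of $B$ to them, whatever $w(B)$ is. Since the truth of the plain formula $A$ depends only on the values of its variables, $A\wedge B$ would be satisfiable.

The table $\tau$ is $Q$-solvable. To see this, consider the valuation $v_A$ in the proof of Proposition~\ref{prop:glue}; its construction does not involve $B$. It makes $A$ true, gives each shared array $a$ the value $\hat a$, and gives the other shared variables their values in $\cN$. The finitely many indexes outside $I_\cN$ lie outside $S$, so they are $Q$-constant rows.

By~\eqref{eq:near}, a pair not related by $Q$ differs on more than $m^*$ rows of $\tau$. By Lemma~\ref{lem:sun} it is separated by a sunflower. So $(\tau,Q)$ is an obstruction.

Let $\sigma$ consist of the faithful subtable of Lemma~\ref{lem:tables}(a), the set $W$ of Lemma~\ref{lem:tables}(c), and one separating sunflower for each pair not related by $Q$. It has at most $s+k^2p$ rows. It is $Q$-solvable by (c), and it is not solvable by (b). So $(\sigma,Q)$ is an obstruction too.
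\end{proof}

\begin{lemma}\label{lem:pump}
If $A$ has an obstruction, then $A$ has no uniform interpolant.
\end{lemma}
\begin{proof}
Let $(\tau,Q)$ be an obstruction, and suppose that $\theta$ is a uniform interpolant. Choose a separating sunflower for each pair not related by $Q$. A \emph{copy} for a sunflower is a new row, obtained from one of its rows by replacing the private values injectively with numbers not used so far. Build $\tau^+$ from $\tau$ by adding, one after the other, $w(\theta)+1$ copies for each chosen sunflower.

\emph{The table $\tau^+$ is $Q$-solvable.} Two shared arrays that differ on a copy differ on all the $p>w$ rows of its sunflower. So $\tau$ is faithful in $\tau^+$, and Lemma~\ref{lem:tables}(b) applies.

\emph{The table $\tau^+$ is not solvable.} Suppose that it is. Let $\sigma_0$ be a faithful subtable of $\tau$ with at most $s-n$ rows. By Lemma~\ref{lem:tables}(c), $\tau^+$ has a solvable subtable $\sigma$ that contains $\sigma_0$ and has at most $s$ rows. Choose such a $\sigma$ with as few copies as possible.

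Assume that $\sigma$ contains a copy $i$, made for the sunflower $P$. At most $n+ks$ numbers occur in $\sigma$, and each of them is a private value of at most one row of $P$. Since $p>s+n+ks$, there is a row $j\in P$ outside $\sigma$ none of whose private values occurs in $\sigma$. The numbers introduced for $i$ occur nowhere else in $\sigma$. Exchanging them with the corresponding private values of $j$ shows that $\sigma$ is isomorphic to the subtable obtained by replacing $i$ with $j$. That subtable is solvable, contains $\sigma_0$ and has fewer copies, contrary to the choice of $\sigma$.

So $\sigma$ contains no copy, and it is a faithful subtable of $\tau$. By Lemma~\ref{lem:tables}(b), $\tau$ is solvable. This contradicts the definition of an obstruction.

\emph{Conclusion.} Interpret $\diff$ on $\tau^+$ in any way. By Lemma~\ref{lem:false}, $\theta$ is false. Now add $Q$-constant rows to $\tau^+$ so that $A$ can be made true. Two shared arrays that differ on at most $w(\theta)$ rows of $\tau^+$ are related by $Q$, so they agree on the added rows. By Lemma~\ref{lem:ext}, the valuation of $\theta$ extends to the larger table and still makes $\theta$ false. Since $A$ is plain, we obtain a model of $A\wedge\neg\theta$, which is impossible.
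\end{proof}

\subsection{The decision procedure}

\begin{theorem}\label{thm:decide}
For a plain formula $A$ of size $n$, the following are equivalent:
\begin{enumerate}[(i)]
\item $A$ has a uniform interpolant;
\item $A$ has no obstruction with at most $s+k^2p$ rows;
\item $U_{m^*}$ is a uniform interpolant of $A$.
\end{enumerate}
The formula $U_{m^*}$ has $2^{O(n\log n)}$ subterms with head $\diff$. Deciding whether a plain formula has a uniform interpolant is $\Pi^p_2$-complete.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:pump} gives (i)$\Rightarrow$(ii), Lemma~\ref{lem:get} gives (ii)$\Rightarrow$(iii), and (iii)$\Rightarrow$(i) is trivial. By Theorem~\ref{thm:main}, $U_{m^*}$ has at most $k^2m^*$ subterms with head $\diff$.

To refute (ii), guess a table of polynomial size, the relation $Q$ and the sunflowers. By Lemma~\ref{lem:tables}(d), $Q$-solvability is an NP condition and non-solvability is a coNP condition. So the problem is in $\Pi^p_2$.

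For hardness we reduce from the $\Pi^p_2$-complete problem of deciding the truth of a quantified Boolean sentence $\forall\ul\alpha\,\exists\ul\beta\,\phi$~\cite{Sto}. Obtain $\phi'$ from $\phi$ by replacing each Boolean variable with an equation between two new element variables. These are shared for the variables $\ul\alpha$ and local for the variables $\ul\beta$. Let $A\equiv\phi'\vee A_0$.

Suppose that the sentence is true. Every satisfiable admissible $B$ has a model with at least two elements, and in that model the local variables can be chosen so as to satisfy $\phi'$. So $\top$ is a uniform interpolant of $A$.

Suppose that the sentence is false. Take a table whose element variables encode a value of $\ul\alpha$ for which $\phi$ is unsatisfiable, in which $e=0$, and which has $p$ rows, each with $a(i)=1$ and $b(i)=2$. Its rows form a sunflower separating $a$ and $b$. The table is not solvable. If $Q$ is the identity relation, it is $Q$-solvable: add a row on which $a$ is $0$ and $b$ is $1$. So $A$ has an obstruction.
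\end{proof}

\begin{proposition}\label{prop:lower2}
For every $\ell\ge2$ there is a plain formula of size $O(\ell)$ that has a uniform interpolant, and all of whose uniform interpolants have at least $\ell^\ell$ subterms with head $\diff$.
\end{proposition}
\begin{proof}
Let $D(i)\equiv rd(a,i)\neq rd(b,i)$ and $h=\ell^\ell$. Let $A$ be the formula
\[
D(i)\wedge\Bigl[\Bigl(\bigvee_{t=1}^\ell rd(c_t,i)=d\ \wedge\ \bigwedge_{t=1}^\ell d\neq e_t\Bigr)\vee\Bigl(D(j)\wedge i\neq j\wedge\bigwedge_{t=1}^\ell rd(c_t,i)=rd(c_t,j)\Bigr)\Bigr],
\]
with local variables $i,j,d$. If $\rho_h(a,b)\neq b$, then more than $h$ indexes satisfy $D$, and $\exists i,j,d\;A$ holds by the pigeonhole principle. Otherwise it suffices to look for $i,j$ among $\delta_1(a,b),\dots,\delta_h(a,b)$, and for $d$ among the entries of the $c_t$ at these indexes. So $\exists i,j,d\;A$ is equivalent to a quantifier-free formula, which is then a uniform interpolant.

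Consider a table with distinct $e_1,\dots,e_\ell$ and with $h$ rows of each of two kinds. On the rows of the first kind, $a$ and $b$ differ, and $(c_1,\dots,c_\ell)$ takes each value in $\{e_1,\dots,e_\ell\}^\ell$ once. On the rows of the second kind, $a$ and $b$ agree, and $a,c_1,\dots,c_\ell$ are pairwise different. This table is not solvable, because constant rows do not satisfy $D$. By Lemma~\ref{lem:false}, any uniform interpolant $\theta$ is false in it.

If $\theta$ has fewer than $h$ subterms with head $\diff$, then the set $J$ of Lemma~\ref{lem:blind} misses a row of each kind. Store a new number in $c_1$ at a missed row of the first kind. The two missed rows give the hypothesis of the lemma, so $\theta$ can be kept false. But now $A$ can be made true, a contradiction.
\end{proof}

\section{Two Undecidability Results}\label{sec:undec}

\subsection{Storing computations in arrays}

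A \emph{counter machine} has finitely many counters and states, among them an initial state $q_0$ and two halting states $\mathit{acc}$ and $\mathit{rej}$. Every non-halting state carries one instruction, which is either ``increment $c$ and go to $q'$'' or ``if $c$ is zero go to $q'$, otherwise decrement $c$ and go to $q''$''. The input is placed in the first counter, and the other counters start at zero.

These machines compute all partial recursive functions~\cite{Minsky}, and there are disjoint recursively enumerable sets that no recursive set separates~\cite{Rogers}. We can therefore fix a machine for which the set $\Acc$ of accepted inputs and the set $\Rej$ of rejected inputs are not separated by any recursive set.

We write $a[i]$ for $rd(a,i)$. We use array variables $a,b,\mathit{st},\mathit{pr},\mathit{su}$ and one array variable for each counter. We also use an element variable $o$ for zero and an element variable $e_q$ for each state $q$. As before, $D(i)\equiv a[i]\neq b[i]$. Each index satisfying $D$ is meant to hold a configuration of the machine, and also a number $\mathit{pr}[i]$ together with its successor $\mathit{su}[i]$.

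Let $\mathit{Step}(i,j,l)$ be the disjunction, over all states $q\neq\mathit{rej}$, of $\mathit{st}[i]=e_q\wedge\phi_q$. Here $\phi_{\mathit{acc}}\equiv\top$. For a state $q$ whose instruction concerns the counter $c$, the formula $\phi_q$ says that $c'[j]=c'[i]$ for all other counters $c'$. For an increment it says in addition that
\[
\mathit{st}[j]=e_{q'}\wedge\mathit{pr}[l]=c[i]\wedge\mathit{su}[l]=c[j],
\]
and for a test it says in addition that
\[
(\mathit{st}[j]=e_{q'}\wedge c[i]=o\wedge c[j]=o)\ \vee\ (\mathit{st}[j]=e_{q''}\wedge\mathit{su}[l]=c[i]\wedge\mathit{pr}[l]=c[j]).
\]
Put
\[
\Phi(i,i',j,l)\equiv\mathit{su}[i]\neq o\wedge(\mathit{su}[i]=\mathit{su}[i']\to\mathit{pr}[i]=\mathit{pr}[i'])\wedge D(j)\wedge D(l)\wedge\mathit{Step}(i,j,l).
\]
For an input $\nu$, take index variables $z_0,\dots,z_\nu$, and let $u_0\equiv o$ and $u_t\equiv\mathit{su}[z_t]$ for $1\le t\le\nu$. The plain formula $\Init_\nu$ says that:
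\begin{itemize}
\item the $e_q$ are distinct, and all the $z_t$ satisfy $D$;
\item $\mathit{pr}[z_t]=u_{t-1}$ for $1\le t\le\nu$;
\item at $z_0$ the state is $e_{q_0}$, the first counter is $u_\nu$, and the other counters are $o$.
\end{itemize}

\begin{lemma}\label{lem:rej}
Suppose that the machine rejects $\nu$ after $h$ steps. In a structure satisfying $\Init_\nu$, there are no sets of indexes $\{z_0,\dots,z_\nu\}\subseteq R_0\subseteq\dots\subseteq R_{h+1}$ such that, for all $t\le h$ and $i,i'\in R_t$, some $j,l\in R_{t+1}$ satisfy $\Phi(i,i',j,l)$.
\end{lemma}
\begin{proof}
Suppose that such sets exist. Consider the directed graph on the elements that has an edge from $\mathit{pr}[l]$ to $\mathit{su}[l]$ for each $l\in R_h$. By the first two conjuncts of $\Phi$, the element $o$ has no predecessor and every element has at most one. Say that an element \emph{represents} the number $x$ if a walk of length $x$ leads from $o$ to it. Then $o$ is the only element that represents $0$, and it represents no other number. Moreover, for $l\in R_h$, the element $\mathit{pr}[l]$ represents $x$ iff $\mathit{su}[l]$ represents $x+1$.

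We claim that for each $t\le h$ some index of $R_t$ holds the configuration reached after $t$ steps, with the counters represented in this sense. For $t=0$ we take $z_0$. If $i\in R_t$ is such an index and $t<h$, choose $j,l\in R_{t+1}\subseteq R_h$ with $\Phi(i,i,j,l)$. Since the $e_q$ are distinct, the disjunct of $\mathit{Step}$ that holds is the one for the current state. By the properties above, a test takes the correct branch, and $j$ holds the next configuration.

Thus some $i\in R_h$ has $\mathit{st}[i]=e_{\mathit{rej}}$. No $j,l$ satisfy $\mathit{Step}(i,j,l)$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:acc}
Let $\nu\in\Acc$ and let $h$ be any number. Then $\Init_\nu$ has a standard model, with finitely many indexes and with the natural numbers as elements, in which the set $R$ of indexes satisfying $D$ has the following properties:
\begin{enumerate}[(a)]
\item there are maps $f,g:R\to R$ such that $\Phi(i,i',f(i),g(i))$ holds for all $i,i'\in R$;
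\item $R$ has more than $h$ members, and on $R$ the array $a$ is constantly $0$ and $b$ is constantly $1$;
\item there are more than $h$ indexes outside $R$, and at each of them any two of our array variables differ, except for the pair $a,b$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $o=0$ and code the states by distinct numbers. Let $L$ exceed $h$, the length of the computation and all counter values in it. Put $R=\{0,\dots,L\}$. At $t\in R$ store the configuration reached after $t$ steps, repeating the last one once the machine has halted. Put $\mathit{pr}[t]=t$, $\mathit{su}[t]=t+1$, $a[t]=0$ and $b[t]=1$. Let $f(t)=\min(t+1,L)$. If the step from configuration $t$ changes a counter, let $g(t)$ be the smaller of its two values; otherwise let $g(t)=0$. Take $z_0=0$ and $z_t=t-1$ for $1\le t\le\nu$. Finally, add $h+1$ indexes as required in (c).
\end{proof}

\subsection{Formulae containing $\diff$}

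\begin{theorem}\label{thm:undec}
It is undecidable whether a quantifier-free formula of $\AXD$ has a uniform interpolant. This holds already for formulae without free function symbols and with only two local variables.
\end{theorem}
\begin{proof}
We let $\diff$ play the role of the maps $f$ and $g$. With new element variables $d,d'$, put
\begin{align*}
\Psi(i,i')&\equiv\Phi\bigl(i,i',\diff(wr(a,i,d),b),\diff(wr(a,i,d'),b)\bigr),\\
G_\nu&\equiv\neg\Init_\nu\vee\bigl(D(i)\wedge D(i')\wedge\neg\Psi(i,i')\bigr).
\end{align*}
The local variables of $G_\nu$ are $i$ and $i'$.

Let $\nu\in\Rej$. Then $\exists i,i'\,G_\nu$ is valid. Indeed, in a model of its negation we could take each $R_t$ to be the set of all indexes satisfying $D$, against Lemma~\ref{lem:rej}. So $\top$ is a uniform interpolant of $G_\nu$.

Let $\nu\in\Acc$, and suppose that $\theta$ is a uniform interpolant of $G_\nu$. Let $h$ be $\nu+1$ plus the number of $\diff$-subterms of $\theta$. Take the model of Lemma~\ref{lem:acc}, with $d=2$ and $d'=3$. The arrays $wr(a,t,d)$ and $wr(a,t,d')$, for $t\in R$, are pairwise distinct, and each of them differs from $b$ at every index of $R$. We may therefore interpret $\diff$ so that
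\[
\diff(wr(a,t,d),b)=f(t),\qquad\diff(wr(a,t,d'),b)=g(t).
\]
With new variables $\ul y=(y_t)_{t\in R}$ denoting the members of $R$, the model satisfies
\[
\Init_\nu\wedge a\approx_{\ul y}b\wedge\bigwedge_{t,t'\in R}\Psi(y_t,y_{t'}).
\]
This formula is admissible and inconsistent with $G_\nu$. So $\theta$ is false in the model.

The set $J$ of Lemma~\ref{lem:blind} has at most $h$ members. It misses some $i_0\in R$ and some index outside $R$. Store $o$ in $\mathit{su}$ at $i_0$. By parts (b) and (c) of Lemma~\ref{lem:acc}, Lemma~\ref{lem:blind} applies, and $\theta$ can be kept false. But $G_\nu$ is now true for $i=i'=i_0$, a contradiction. So $G_\nu$ has no uniform interpolant.

A decision procedure would thus separate $\Acc$ from $\Rej$.
\end{proof}

\subsection{Enlarging the signature}

Let $T$ be any first-order theory. It has \emph{uniform quantifier-free interpolation} if for every quantifier-free $A(\ul x,\ul y)$ in its signature there is a quantifier-free $\theta(\ul x)$ with the following properties: $A\vdash_T\theta$, and $\theta$ is $T$-inconsistent with every quantifier-free formula that does not contain $\ul y$ and is $T$-inconsistent with $A$. We do not require $\theta$ to be computable from $A$.

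\begin{theorem}\label{thm:noext}
Let $T$ be a theory whose signature includes the three sorts, $rd$ and $wr$. Suppose that $T$ proves~\eqref{ax1} and~\eqref{ax2}, and that every $\AXD$-satisfiable plain formula is $T$-satisfiable. If $T$ has uniform quantifier-free interpolation, then the $T$-satisfiability of quantifier-free formulae is undecidable.
\end{theorem}
\begin{proof}
We work modulo $T$. Let $\psi(i,i')$ be a uniform interpolant of $\Phi(i,i',j,l)$, with $j,l$ local. Let $\chi$ be a uniform interpolant of
\begin{equation}\label{eq:bad}
D(i)\wedge D(i')\wedge\neg\psi(i,i'),
\end{equation}
with $i,i'$ local. We show that $\Init_\nu\wedge\neg\chi$ is satisfiable for $\nu\in\Acc$ and unsatisfiable for $\nu\in\Rej$. Since $\chi$ is one fixed formula, this proves the theorem.

Let $\nu\in\Acc$, and take $R,f,g$ from Lemma~\ref{lem:acc}. The plain formula
\[
B\equiv\Init_\nu\wedge a\approx_{\ul y}b\wedge\bigwedge_{t,t'\in R}\Phi(y_t,y_{t'},y_{f(t)},y_{g(t)})
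\]
is $\AXD$-satisfiable, hence $T$-satisfiable. It entails $\psi(y_t,y_{t'})$ for all $t,t'\in R$. By~\eqref{ax2}, it also entails that every index satisfying $D$ is one of the $y_t$. So $B$ is inconsistent with~\eqref{eq:bad}, and therefore with $\chi$. Any model of $B$ satisfies $\Init_\nu\wedge\neg\chi$.

Let $\nu$ be rejected after $h$ steps. We first note a consequence of uniformity. Let $C$ be a quantifier-free formula and let $y,y'$ be index variables, not necessarily distinct. If $C\wedge\psi(y,y')$ is satisfiable, then so is $C\wedge\Phi(y,y',j',l')$ for new variables $j',l'$. To see this, rename variables so that $i,i',j,l$ differ from $y,y'$ and do not occur in $C$, and apply the defining property of $\psi$ to $C\wedge i=y\wedge i'=y'$.

Suppose that $C_0\equiv\Init_\nu\wedge\neg\chi$ is satisfiable, and let $V_0=\{z_0,\dots,z_\nu\}$. We construct satisfiable formulae $C_t$ and finite sets $V_t$ of index variables such that $C_t$ entails $C_0$ and entails $D(y)$ for all $y\in V_t$. Because~\eqref{eq:bad} entails $\chi$, such a $C_t$ entails $\psi(y,y')$ for all $y,y'\in V_t$. By the observation above, we can conjoin to it a formula $\Phi(y,y',j',l')$ with new $j',l'$ for each of these pairs in turn, and preserve satisfiability. Let $C_{t+1}$ be the result, and let $V_{t+1}$ be $V_t$ together with the new variables. In a model of $C_{h+1}$, the values of $V_0\subseteq\dots\subseteq V_{h+1}$ contradict Lemma~\ref{lem:rej}.
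\end{proof}

The hypotheses on $T$ are met by every conservative extension of the theory of arrays, with or without extensionality, whatever sorts and symbols it adds.

\section{Related work and Conclusions}\label{sec:related}

\subsection{Interpolation}

The failure of quantifier-free interpolation for extensional arrays is shown in~\cite{KMZ}. Its recovery by means of $\diff$ is the subject of~\cite{BGR}, and the transfer to free symbols and to combinations of theories is treated in~\cite{BGR14}. Totla and Wies~\cite{TW} compute interpolants by instantiating the axioms. Hoenicke and Schindler~\cite{HS} extract them from the proofs of a solver. Ghilardi, Gianola, Kapur and Naso~\cite{GGKN} treat contiguous arrays in which $\diff$ returns the largest difference. They reduce interpolation to a problem of polynomial size in the index theory with free symbols. All these procedures take both formulae as input.

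Section~\ref{sec:bounded} takes several ideas from this literature. Iterated $\diff$-terms are used in~\cite{TW,HS,GGKN}, and the use of a predetermined polynomial set of them appears in~\cite{GGKN}. The graph in Lemma~\ref{lem:ext} is the weak equivalence graph of Christ and Hoenicke~\cite{CH}. Proposition~\ref{prop:glue} is a finite version of the amalgamation argument of~\cite{BGR}. Its Claim corresponds to the strong amalgamation claim proved there, and an extra index that tells arrays apart is also used there. What we add is that the two models need to agree only on a diagram of polynomial size, which is determined by the model of $A$ and a bound on the writes of $B$.

\subsection{Uniform interpolation}

Covers for uninterpreted functions, for arithmetic and for combinations of theories are studied in~\cite{GM,CGGMR}. The work closest to ours is that of Raya and Ringeissen~\cite{RR}. Besides interpolation results for combinatory array logic, they give examples of array theories without uniform interpolation, and they prove uniform interpolation for the simple flat array fragment with cardinality constraints. We therefore claim no novelty for the observation that uniform interpolants can fail to exist for arrays. Their positive result does not conflict with Theorem~\ref{thm:noext}: the grammar of that fragment has no atoms of the form $rd(a,i)=rd(b,j)$, on which our encoding relies. We are not aware of an earlier decision procedure for the existence of a uniform interpolant of a given array formula, nor of an earlier impossibility result that covers all enlargements of the signature.

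Two classical methods lie behind Sections~\ref{sec:decide} and~\ref{sec:undec}. Finding a homogeneous part in a large finite structure and then enlarging it is Ramsey's method for universal sentences~\cite{Ramsey}; sunflowers~\cite{ER} allow us to carry it out with a single exponential bound. The use of recursive inseparability to distinguish finite satisfiability from unsatisfiability goes back to Trakhtenbrot~\cite{Tra}.

\subsection{Conclusions and Future Work}

An interpolant in $\AXD$ can be computed from $A$, the shared symbols and a bound on the writes of $B$. For plain $A$ one can decide whether even this bound is unnecessary, and compute a uniform interpolant when it is. The bound cannot be removed in general, either in $\AXD$ or in a conservative extension with decidable quantifier-free satisfiability.

Two questions remain open here. Our matching bounds count $\diff$-terms. For the total size of $U_{m^*}$, Theorem~\ref{thm:main} gives only a doubly exponential bound, and we do not know whether uniform interpolants need to be so large. Also, our positive results assume no interpreted operations on indexes or elements. It would be useful to know for which index and element theories they persist.

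\end{document}
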